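# Localizing Non-constant Block Activations Using Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy linear measurements are needed to locate a contiguous block of positive activation in a large matrix when the active entries are not all equal. For equal entries, Balakrishnan, Kolar, Rinaldo and Singh showed that logarithmically many measurements suffice, with or without adaptivity. We show that the non-adaptive guarantee is lost, for every design, once the entries may vary by one percent. Let $k$ be the longer side of the block, and let the matrix size and the signal-to-noise ratio be polynomial in $k$. Then non-adaptive procedures need $\Omega(k/\log k)$ measurements, procedures with a fixed number $r$ of rounds need $\Omega(k^{1/r}/\log k)$, and fully adaptive procedures need $\Omega(\log k/\log\log k)$. All three bounds are attained. In the non-adaptive and fully adaptive cases we determine the minimax number of measurements, up to constant factors, at every signal-to-noise ratio.

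## 1 Introduction

A contiguous $k_1\times k_2$ block in an $n_1\times n_2$ matrix is specified by two integers, so one may hope to locate it from very few linear measurements. Balakrishnan et al. (2012) confirmed this when all active entries equal $\mu$. Above a threshold on the signal-to-noise ratio (SNR) $\mu/\sigma$, both their passive (non-adaptive) and their active (adaptive) procedures succeed with $O(\log(n_1n_2))$ measurements. Adaptivity lowers the threshold.

In the applications behind the model, such as genes responding to drugs, the active entries are not exactly equal. Balakrishnan et al. note that their detection results allow for this. They also suggest, without giving a rate, that their passive analysis could be extended along the lines of Wainwright (2009). The decoder of that paper fits every active entry, so it needs more than $k_1k_2$ measurements. We determine how far the localization results can be extended. The cost is governed by the longer *side* of the block, and adaptivity reduces it exponentially.

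**Summary of our contributions.** Let the active entries lie anywhere in $[\mu,(1+\varepsilon)\mu]$, and write

$$
N=n_1n_2,\quad k=\max(k_1,k_2),\quad \underline k=\min(k_1,k_2),\quad p=\frac{N}{k_1k_2},
$$
$$
\gamma=\frac{\mu^2k_1^2k_2^2}{\sigma^2N},\qquad \Lambda=2+\log\Big(k+\frac{\mu^2}{\sigma^2}\Big).
$$

For fixed $\varepsilon\in(0,1]$, every SNR and all $k_i\le n_i/2$, the minimax numbers of passive and active measurements are

$$
m_{\rm pas}\asymp 1+\frac{k}{\log(1+\gamma/k)}+\frac{\log p}{\log(1+\gamma)},\tag{1.1}
$$
$$
m_{\rm act}\asymp \frac1\gamma+\frac{\sigma^2}{\mu^2\underline k}+\frac{\log k}{\log\Lambda}+\log\Big(2+\frac{\log p}{\log(2+\gamma)}\Big).\tag{1.2}
$$

The third term of (1.2) comes from our main lower bound: any procedure with $r$ rounds, even a randomized one, needs $\Omega(\varepsilon^2k^{1/r}/(r^2\Lambda))$ measurements. Table 1 compares these results with the constant case at high SNR. We also find how much variation the logarithmic passive guarantee tolerates. Up to logarithmic factors, the limit is $\varepsilon= k^{-1/2}$.

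*Table 1. Order of the minimax number of measurements when $N^4\le\mu/\sigma\le k^{O(1)}$, with $r$ and $\varepsilon$ fixed.*

| | Constant entries | Entries in $[\mu,(1+\varepsilon)\mu]$ | |
|---|---|---|---|
| Passive | $1$ | $k/\log k$ | Theorems 1 and 2 |
| $r$ rounds | $1$ | $k^{1/r}/\log k$ | Theorems 4 and 7 |
| Active | $1$ | $\log k/\log\log k$ | Theorems 5 and 6 |

**Related work.** Krishnamurthy et al. (2013) and Castro and Tánczos (2014) study compressive localization of other structured supports. Their lower bounds, like those of Balakrishnan et al., concern sensing energy and use constant activations, so they become vacuous at high SNR. Oren-Loberman et al. (2026) study detection of inhomogeneous blocks when the matrix is observed directly. We know of no earlier lower bound for compressive block localization that exploits unequal entries.

The closest lower bounds come from theoretical computer science. Assadi et al. (2020) show that a deterministic $r$-round algorithm needs $d^{1/r}-1$ linear queries to find a nonzero coordinate of a nonnegative vector in $\mathbb R^d$. Randomization removes that obstacle, but it does not remove ours. The outline of our proof follows round elimination for the greater-than function (Miltersen et al., 1998; Sen and Venkatesh, 2008). Our hard instance must have interval support and nearly equal entries, and we argue directly about Gaussian measurements.

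Several tools are borrowed. The log-determinant bound of Lemma 8 is classical (Lai and Wei, 1982; Cohen et al., 2016). Leverage scores are also used by Cohen and Stemmer (2026) to hide one coordinate from a fixed sketch. The last term of (1.2) is the $\log\log$ phenomenon of one-sparse recovery, and we treat it by adapting Indyk et al. (2011) and Price and Woodruff (2012). Our active procedure keeps the two-phase plan and the four shifted tilings of Balakrishnan et al. It allocates repetitions as in compressive binary search (Davenport and Arias-Castro, 2012; Malloy and Nowak, 2012).

Section 2 defines the problem. Sections 3 and 4 treat passive and active measurements. Appendix A contains the proofs, and Appendix B two auxiliary lemmas.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1_B$ for the indicator of $B$, and $\langle X,A\rangle=\sum X_{ij}A_{ij}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Total variation distance, TV, takes values in $[0,1]$. The letters $c,C$ denote positive absolute constants, and $C_0$ is a sufficiently large one.

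## 2 Preliminaries

Throughout, $n_1\ge2k_1$, $n_2\ge2k_2$ and $0<\varepsilon\le1$. Let $\mathcal B$ be the set of contiguous $k_1\times k_2$ blocks. Let $\mathcal A_\varepsilon$ be the set of matrices $A$ that vanish outside some $B^*\in\mathcal B$ and satisfy $\mu\le A_{ij}\le(1+\varepsilon)\mu$ on $B^*$. The parameters $k_1,k_2,\mu,\sigma,\varepsilon$ are known. The observations are

$$
y_t=\langle X_t,A\rangle+\sigma\xi_t,\qquad \|X_t\|\le1,
$$

where the $\xi_t$ are independent standard normal variables.

An *$r$-round procedure* takes its measurements in $r$ batches and then outputs $\hat B\in\mathcal B$. The size and the sensing matrices of a batch may depend on earlier batches and on a random seed. The risk is $\sup_{A\in\mathcal A_\varepsilon}\mathbb P_A[\hat B\ne B^*]$.

Let $m_r$ be the least $m$ such that some $r$-round procedure has risk at most $1/4$ and never takes more than $m$ measurements in total. Put $m_{\rm pas}=m_1$ and $m_{\rm act}=\min_r m_r$. All of these are at least one. Parallel repetition and a majority vote reduce the risk to $\alpha$ at the cost of a factor $O(\log(1/\alpha))$.

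For comparison, suppose the activation is constant and take $X_{ij}=(in_2+j)/(2N^{3/2})$. Distinct blocks then give means at least $\mu/(2N^{3/2})$ apart. This explains the first column of Table 1.

## 3 Localization from passive measurements

### 3.1 Lower bound

**Theorem 1.** *We have*

$$
m_{\rm pas}\ge\max\left(\frac{\varepsilon^2k}{256\log(1+8\varepsilon^2\gamma/k)},\ \frac{\log p}{4\log(1+4\gamma)}\right).
$$

*The bound also holds for random designs that satisfy only $\mathbb E\|X_t\|^2\le1$.*

Consider square blocks with $k\ge\log N$ and $\mu/\sigma=\sqrt{N/k}$. For constant activation, Balakrishnan et al. show that $O(\log N)$ Gaussian measurements suffice. Under Theorem 1, every design needs $\Omega(\varepsilon^2k/\log k)$.

The reason is as follows. Each column of the block contributes a vector in $\mathbb R^m$ to the observations. If $m$ is much smaller than $k$, the vector of a typical boundary column is nearly a combination, with small coefficients, of the vectors of interior columns. A small change of the interior amplitudes then imitates a shift of the block.

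### 3.2 Upper bound

We use two kinds of measurement that tolerate unknown amplitudes.

**Ladder measurements.** Let $W$ be a set of rows containing the active rows. Let $S_0,\dots,S_{J-1}$ be disjoint sets of at most $w$ columns, each containing at most $h$ active columns. The sensing matrix equals $4^{l-J}/\sqrt{|W|w}$ on $W\times S_l$ and zero elsewhere. Average $T$ repetitions and multiply by $4^J\sqrt{|W|w}/(hk_1\mu)$. The resulting *reading* $Y$ is Gaussian, with

$$
\operatorname{Var}Y=\frac{16^J|W|w\,\sigma^2}{Th^2k_1^2\mu^2}.\tag{3.1}
$$

Since active entries lie in $[\mu,2\mu]$,

$$
\begin{aligned}
\mathbb EY&\ge4^l&&\text{if $S_l$ has exactly $h$ active columns},\\
\mathbb EY&\le\tfrac83\,4^l&&\text{if no set after $S_l$ has an active column}.
\end{aligned}\tag{3.2}
$$

When $h=1$, the mean lies in one of the sets $\{0\},[1,\frac83],[4,\frac{32}3],\dots$, which are at least $1$ apart. A reading with error below $1/2$ then shows whether any $S_l$ has an active column, and which is the last that does.

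**Phase measurements.** Tile the matrix by $2k_1\times2k_2$ cells, truncated at the boundary, with row offset $0$ or $k_1$ and column offset $0$ or $k_2$. Each of the four tilings has at most $\prod_i\lceil(n_i+k_i)/(2k_i)\rceil\le p$ cells. At least one has a cell containing $B^*$. The position of $B^*$ modulo $(2k_1,2k_2)$ identifies such a tiling.

Given $H$ cells of one tiling, with labels in $\{0,\dots,q-1\}$, put the weight $e^{2\pi\mathrm il/q}/\sqrt{4k_1k_2H}$ on each cell with label $l$. Measure the real and imaginary parts $T$ times each, average, and decode to the nearest phase. If one of the cells contains $B^*$, the mean has that cell's phase and squared modulus at least $\sigma^2\gamma p/(4H)$. Since $\sin(\pi/q)\ge2/q$ for $q\ge2$, Chebyshev's inequality gives

$$
\mathbb P[\text{wrong label}]\le\frac{2q^2H}{T\gamma p}.\tag{3.3}
$$

Our passive design uses ladders to find the last active row modulo $4k_1$ and the last active column modulo $4k_2$. It uses phases to find the cell.

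**Theorem 2.** *A deterministic design achieves*

$$
m_{\rm pas}\le C\left(1+\frac{k}{\log(1+\gamma/k)}+\frac{\log p}{\log(1+\gamma)}\right).
$$

Since $\log(1+8x)\le8\log(1+x)$, Theorems 1 and 2 prove (1.1). Thus a passive design can use $\sqrt k$ measurements only if $\gamma$ is exponential in $\sqrt k$. At low SNR the second term is of order $\sigma^2N/(\mu^2\underline k^2)$. This does not contradict the larger passive lower bound of Balakrishnan et al., which is specific to i.i.d. Gaussian designs.

#### 3.2.1 The nearly constant case

The dependence on $\varepsilon$ in Theorem 1 is sharp up to logarithms.

**Theorem 3.** *Sensing matrices with independent random signs, decoded by least squares against constant blocks, achieve*

$$
m_{\rm pas}\le C\left(1+\varepsilon^2k+\frac{\sigma^2N}{\mu^2\underline k}\right)\log N .
$$

If $N/\underline k\le\mu^2/\sigma^2\le N^{O(1)}$, then $m_{\rm pas}$ is within a factor $O(\log N)$ of $1+\varepsilon^2k$. In this range, polylogarithmically many passive measurements suffice exactly when $\varepsilon\sqrt k$ is at most polylogarithmic in $N$.

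## 4 Localization from active measurements

### 4.1 Lower bound

**Theorem 4.** *For every $r\ge1$,*

$$
m_r\ge\frac{c\,\varepsilon^2k^{1/r}}{r^2\Lambda}.
$$

The hard instance chooses the position of the block in $r$ nested steps. Each step selects one of about $k^{1/r}$ windows. Every fully active window carries a *decoy*: an independent copy of what the selected window contains, multiplied by a small random amplitude and added to the constant level. A decoy has its own decoys, yet all entries stay in $[\mu,(1+\varepsilon)\mu]$.

Any measurement that is sensitive to the fine position of the edge in a window is also sensitive to a decoy there. Until the procedure knows which window was selected, the decoy amplitudes therefore mask its content. We show that each round resolves at most one step.

**Theorem 5.** *We have*

$$
m_{\rm act}\ge c\left(\frac1\gamma+\frac{\sigma^2}{\mu^2\underline k}+\frac{\log k}{\log(\Lambda/\varepsilon)}+\log\Big(2+\frac{\log p}{\log(2+\gamma)}\Big)\right).
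$$

The first two terms are those of Balakrishnan et al. The third follows from Theorem 4 with $r=m$.

### 4.2 Upper bound

Run Algorithm 1 on each of the four tilings. Then run Algorithm 2 for the columns and, with the roles exchanged, for the rows.

> **Algorithm 1 (finding a cell).** Start with all cells of one tiling. While $H\ge2$ cells remain:
>
> 1. Set $\Gamma=(1+\gamma)p/H$, $q=\max(2,\lfloor\Gamma^{1/4}\rfloor)$ and $T=\lceil C_0(1+1/\gamma)\Gamma^{-1/4}\rceil$.
> 2. Distribute $q$ labels as evenly as possible and take a phase measurement with $T$ repetitions.
> 3. Keep the cells with the decoded label, or one arbitrary cell if there are none.
>
> Output the remaining cell.

> **Algorithm 2 (finding the last active column).** Let $W$ be the union of the row sets of the four cells, and let $\kappa=k_1\mu^2/\sigma^2$. A column *passes the test* if its ladder reading with $J=w=h=1$ and $T=\lceil C_0(1+1/\kappa)\rceil$ exceeds $1/2$. Columns outside the matrix count as inactive.
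>
> 1. Test the at most eight columns of the four cells whose index is a multiple of $k_2$. Let $a$ be one that passes, and set $L=k_2$.
> 2. While $L>8$:
>    - Set $J=\max\big(8,\lfloor\log_{32}((1+\kappa)\sqrt L)\rfloor\big)$, $h=w=\lceil L/J\rceil$ and $T=\lceil C_0(1+1/\kappa)L^{-1/4}\rceil$.
>    - Take the ladder reading $Y$ with $S_l=\{a+lw,\dots,a+(l+1)w-1\}$.
>    - Let $\hat l$ be the least $l\ge0$ with $Y<3\cdot4^l$. Replace $(a,L)$ by $(a+\hat lw,\,2w)$.
> 3. Test columns $a,\dots,a+L-1$ and output the last that passes.
>
> If no column passes in step 1 or step 3, output an arbitrary column.

**Theorem 6.** *This procedure achieves*

$$
m_{\rm act}\le C\left(\frac1\gamma+\frac{\sigma^2}{\mu^2\underline k}+\frac{\log k}{\log\Lambda}+\log\Big(2+\frac{\log p}{\log(2+\gamma)}\Big)\right).
$$

Together with Theorem 5 this proves (1.2), with absolute constants whenever $\varepsilon\ge1/\Lambda$. In particular, the active SNR threshold of Balakrishnan et al. holds for non-constant activations, without its extra logarithmic factor.

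Finally, Theorem 4 is sharp for each fixed $r$ and $\varepsilon$.

**Theorem 7.** *If $\mu/\sigma\ge N^4$, then $m_r\le Cr(1+k^{1/r}/\Lambda)$ for every $r\ge1$.*

We have not determined the exact dependence on a growing $r$, where Theorems 4 and 7 differ by a factor $r^3$. Our upper bounds also use a bounded ratio between active entries. The lower bounds apply to any larger class.

## A Proofs of Main Results

By rescaling we take $\sigma=1$. In the lower bounds we transpose if necessary so that $k=k_2$. We write $\rho(s)=\prod_i2\sin^2(\pi s_i)$ for the product density on a unit cube, extended by zero.

Fix a family $\mathcal B_0$ of $p_0=\lfloor n_1/k_1\rfloor\lfloor n_2/k_2\rfloor\ge\max(4,p/4)$ disjoint blocks. For a sensing matrix $X$, put $\nu_B=\mu\langle X,\mathbf 1_B\rangle$. By Cauchy–Schwarz,

$$
\frac1{p_0}\sum_{B\in\mathcal B_0}\nu_B^2\le\frac{\mu^2k_1k_2}{p_0}\|X\|^2\le4\gamma\|X\|^2.\tag{A.1}
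$$

Suppose $B^*$ is uniform on $\mathcal B_0$ and $A=\mu\mathbf 1_{B^*}$. By Fano's inequality and $p\le p_0^2$, risk at most $1/4$ requires

$$
I(B^*;\text{seed and observations})\ge\tfrac34\log p_0-\log2\ge\tfrac18\log p.\tag{A.2}
$$

### A.1 Proof of Theorem 1

By (A.1), the Gaussian capacity bound and Jensen's inequality, the information in (A.2) is at most $\frac m2\log(1+4\gamma)$. This gives the second term.

For the first term, the matrix contains at least $p/8$ disjoint $k_1\times2k$ submatrices. Choose one uniformly, and number its columns $1,\dots,2k$. Let $\mathbf a_j\in\mathbb R^m$ be the noiseless response to the matrix that equals $\mu$ on column $j$ of this submatrix and zero elsewhere. By Cauchy–Schwarz,

$$
\mathbb E\sum_{j\le2k}\|\mathbf a_j\|^2\le8m\mu^2k_1/p=8m\gamma/k.\tag{A.3}
$$

Draw $\theta$ uniformly from $[k]$. Give each column $j$ with $\theta<j<\theta+k$ the value $\mu(1+\varepsilon s_j)$, where $s\sim\rho$. Under $H_0$, column $\theta$ also has value $\mu$. Under $H_1$, column $\theta+k$ does instead. Both matrices lie in $\mathcal A_\varepsilon$, and their supports differ.

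Apply Lemma 8 with $\lambda=\varepsilon^{-2}$ to the sequences $\mathbf a_k,\dots,\mathbf a_1$ and $\mathbf a_{k+1},\dots,\mathbf a_{2k}$. Let $\ell$ be the sum of the scores of $\mathbf a_\theta$ and $\mathbf a_{\theta+k}$. The predecessors of these two vectors are exactly the shared columns, so

$$
\mathbf a_{\theta+k}-\mathbf a_\theta=\sum_{\theta<j<\theta+k}u_j\mathbf a_j+v,\qquad\|u\|^2\le\ell,\quad\|v\|^2\le2\ell/\varepsilon^2 .
$$

Condition on the seed, the submatrix and $\theta$. The observation under $H_1$ is the observation under $H_0$ with $(s,\xi)$ replaced by $(s+u/\varepsilon,\xi+v)$. By Lemma 9, the two conditional laws satisfy

$$
{\rm TV}\le\min\Big(1,\frac{\pi\|u\|}\varepsilon+\frac{\|v\|}2\Big)\le\frac4\varepsilon\sqrt{\min(1,\ell)}.
$$

Risk at most $1/4$ forces $\mathbb E\,{\rm TV}\ge1/2$. Lemma 8, (A.3) and Jensen's inequality now give

$$
\frac{\varepsilon^2}{64}\le\mathbb E\min(1,\ell)\le\frac{4m}k\log\Big(1+\frac{8\varepsilon^2\gamma}k\Big).\qquad\square
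$$

### A.2 Proof of Theorem 2

**The edges.** Put $\gamma'=\gamma/k_2$ and

$$
J=\min\big(k_2,\max(1,\lfloor\log_{16}(1+\gamma')\rfloor)\big),\qquad T=\lceil C_0(1+1/\gamma')\rceil .
$$

Split the residues modulo $4k_2$ into $g=\lceil4k_2/J\rceil\le5k_2/J$ consecutive groups of at most $J$ residues. For each group $t$, take a ladder reading $Y_t$ with $W=[n_1]$ and $h=1$. Its set $S_l$ consists of all columns congruent to the $l$th residue of the group. We may take $w\le n_2/k_2$, so by (3.1) the variance $V$ is at most $16^J/(T\gamma')\le16/C_0$.

The active residues form a cyclic interval of length $k_2$. The groups meeting it form a cyclic interval $I^*$. Both $I^*$ and its complement cover at least $k_2$ residues, so each has at least $g/5$ groups. Moreover $\mathbb EY_t\ge1$ on $I^*$ and $\mathbb EY_t=0$ elsewhere.

Estimate $I^*$ by the nonempty proper cyclic interval $I$ that maximizes $\sum_{t\in I}(Y_t-\frac12)$. An interval with $|I\triangle I^*|=d$ scores at least as well as $I^*$ with probability at most $e^{-d/(8V)}$. There are at most $25d^2$ such intervals. Indeed, if $d<g/5$, then $I$ meets $I^*$ and their union misses a group. Then $d$ is the total displacement of the two endpoints, which leaves at most $4d$ choices. If $d\ge g/5$, there are at most $g^2\le25d^2$ intervals altogether.

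In the last group of $I^*$, the active residues form an initial segment. If that group's reading has error below $1/2$, it reveals the last active column modulo $4k_2$. The failure probability is therefore at most

$$
25\sum_{d\ge1}d^2e^{-d/(8V)}+4V\le\frac1{12}.
$$

Considering $\gamma'<1$ and $\gamma'\ge1$ separately gives $gT\le C(1+k_2/\log(1+\gamma/k_2))$. The rows are treated in the same way. Both costs are within the claimed bound because $x/\log(1+\gamma/x)$ increases with $x$.

**The cell.** Let $q=\max(16,\lfloor\sqrt\gamma\rfloor)$ and $M=\lceil4\log p/\log q\rceil$. A Hamming ball of radius $M/2$ among $q$-ary words of length $M$ has at most $2^Mq^{M/2}$ elements. Greedy selection thus gives at least $2^{-M}q^{M/2}\ge p$ words at pairwise distance greater than $M/2$.

In each tiling, assign distinct words to the cells. Take one phase measurement per coordinate, with $T=\lceil C_0(1+1/\gamma)\rceil$. This costs $8MT\le C(1+\log p/\log(1+\gamma))$ measurements.

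When the edge estimates are correct, they identify a tiling with a cell containing $B^*$. In that tiling each symbol is wrong with probability at most $512/C_0$, by (3.3). By Markov's inequality, fewer than $M/4$ symbols are wrong with probability at least $11/12$. The nearest word then gives the cell, and the cell and the two residues determine $B^*$. All measurements were chosen in advance, and the total failure probability is at most $1/4$. $\square$

### A.3 Proof of Theorem 3

Let $X_t$ have independent uniform entries $\pm N^{-1/2}$. Let $\hat B$ minimize $f(B)=\sum_t(y_t-\mu\langle X_t,\mathbf 1_B\rangle)^2$. For $B\ne B^*$, put $D=\mu(\mathbf 1_{B^*}-\mathbf 1_B)$ and $E=A-\mu\mathbf 1_{B^*}$. Then

$$
f(B)-f(B^*)=\sum_{t\le m}\langle X_t,D\rangle\big(\langle X_t,D+2E\rangle+2\xi_t\big).
$$

Since $\langle D,E\rangle\ge0$, each summand has mean at least $\Delta=\|D\|^2/N$. As a product of sub-Gaussian variables, it has sub-exponential norm at most $CK$, where $K=\|D\|(\|D\|+\|E\|+\sqrt N)/N\ge\Delta$. Bernstein's inequality (Vershynin, 2018, Section 2.8) says that an average of $m$ such independent variables falls $\Delta\le K$ below its mean with probability at most $2e^{-cm\Delta^2/K^2}$.

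We have $\|D\|^2\ge2\mu^2\underline k$ and $\|E\|^2\le\varepsilon^2\mu^2k\underline k$. Hence $K^2/\Delta^2\le C(1+\varepsilon^2k+N/(\mu^2\underline k))$. A union bound over at most $N$ blocks finishes the proof. $\square$

### A.4 Proof of Theorem 4

Consider a procedure with $r$ rounds, at most $m$ measurements and risk at most $1/4$. The claim is trivial unless $k\ge2$ and $r,m\le k$. Set

$$
b=\lfloor(k/2)^{1/r}\rfloor\ge k^{1/r}/4,\qquad w_j=2b^{r-j}\ \ (0\le j\le r),\qquad\eta=\varepsilon/2 .
$$

Note that $w_0\le k$.

**Step 1: the prior.** A *profile of level $j$* with *shift* $\tau\in\{0,\dots,w_j-1\}$ is a pair $Z=(z^-,z^+)$ of vectors in $\mathbb R^{w_j}$. The support of $z^+$ is $\{1,\dots,\tau\}$, the support of $z^-$ is its complement, and all nonzero entries lie in $[1,1+\varepsilon]$.

We define laws $\mathcal D_j$ on profiles by downward recursion. Under $\mathcal D_r$, take a fair bit $\beta$ and put $z^-=(1-\beta,1)$ and $z^+=(\beta,0)$. To sample from $\mathcal D_{j-1}$, independently draw $Z_1,\dots,Z_b\sim\mathcal D_j$, a uniform $\theta\in[b]$, and $s\sim\rho$ on $[0,1]^b$. Then concatenate $b$ windows of length $w_j$:

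$$
\begin{aligned}
z^-&=\big(0,\dots,0,\ z^-_\theta,\ \mathbf 1+\eta s_{\theta+1}z^-_{\theta+1},\dots,\mathbf 1+\eta s_bz^-_b\big),\\
z^+&=\big(\mathbf 1+\eta s_1z^+_1,\dots,\mathbf 1+\eta s_{\theta-1}z^+_{\theta-1},\ z^+_\theta,\ 0,\dots,0\big).
\end{aligned}
$$

Since $\eta(1+\varepsilon)\le\varepsilon$, this is a profile. Its shift is $(\theta-1)w_j$ plus the shift of $Z_\theta$.

Draw $(z^-,z^+)\sim\mathcal D_0$, with shift $\tau$, and let

$$
x=(z^-,\mathbf 1_{k-w_0},z^+,0,\dots,0)\in\mathbb R^{n_2},
$$

where the middle part consists of $k-w_0$ ones. Let the first $k_1$ rows of $A$ equal $\mu x^\top$, and the others zero. The support of $x$ is $\{\tau+1,\dots,\tau+k\}$, so $A\in\mathcal A_\varepsilon$. Every $w_j$ is even, so the parity of $\tau$ is the bit $\beta$ at the bottom of the recursion. After fixing the seed, we have a deterministic procedure that guesses $\beta$ with probability at least $3/4$.

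Now unroll the recursion along the selected windows. At level $j\in[r]$, let $\omega_j$ consist of the index $\theta_j$, the amplitude vector $s_j$, and the decoys $(Z_{j,i})_{i\ne\theta_j}$. The variables $\omega_1,\dots,\omega_r,\beta$ are independent. The selected profile $Z_{j,\theta_j}$ is a function of $(\omega_{j+1},\dots,\omega_r,\beta)$. It has the same law as a decoy, so

$$
(Z_{j,i})_{i\in[b]},\quad\theta_j,\quad s_j,\quad(\omega_1,\dots,\omega_{j-1})\quad\text{are mutually independent.}\tag{A.4}
$$

The indices $\theta_1,\dots,\theta_{j-1}$ determine $b$ left windows and $b$ right windows of level $j$ in $x$. Let $d^-_{j,i}\in\mathbb R^{n_2}$ equal $z^-_{j,i}$ on the $i$th left window and zero elsewhere. Define $d^+_{j,i}$ likewise on the right. Erasing the two selected windows gives

$$
x^{(j)}=x-d^-_{j,\theta_j}-d^+_{j,\theta_j}=x^{(j-1)}+e_j+\eta\sum_{i>\theta_j}s_{j,i}d^-_{j,i}+\eta\sum_{i<\theta_j}s_{j,i}d^+_{j,i}.\tag{A.5}
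$$

Here $e_j$ is the indicator of the windows in the two sums, and $x^{(0)}$ is the indicator of $\{w_0+1,\dots,k\}$. Thus $x^{(j)}$ depends only on $\omega_1,\dots,\omega_j$.

**Step 2: the quantity to be bounded.** Pad every round to $m$ measurements with zero matrices. Let $Y^j\in\mathbb R^{jm}$ collect the first $j$ rounds, and put

$$
G_j=(\theta_1,\dots,\theta_j,\ \omega_{j+1},\dots,\omega_r,\ \beta).
$$

Let $P_j$ be the law of $(G_j,Y^j)$ when the procedure runs on $x$. Let $Q_j$ be its law when the procedure runs on $x^{(j)}$. Put $\delta_j={\rm TV}(P_j,Q_j)$.

Clearly $\delta_0=0$. Under $Q_r$ the observations are independent of $\beta$, so $\delta_r\ge1/4$. We will bound $\delta_j-\delta_{j-1}$.

Fix $j$ and drop it from the subscripts of $\theta_j$, $s_j$ and $d^\pm_{j,i}$. When the procedure runs on a vector $x'$, we have $Y^j=\Phi x'+\xi$, where the matrix $\Phi$ is a function of $Y^{j-1}$ alone. It has at most $m$ nonzero rows, each of norm at most $\mu\sqrt{k_1}$.

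Let $\mathbf a_i^\pm=\Phi d_i^\pm$. For either sign, the $d_i^\pm$ have disjoint supports and squared norms at most $4k$. Hence

$$
\sum_{i\le b}\|\mathbf a_i^\pm\|^2\le4k\|\Phi\|^2\le4m\mu^2k^2.\tag{A.6}
$$

Apply Lemma 8 with $\lambda=1/(800r^3m)$ to $\mathbf a^-_b,\dots,\mathbf a^-_1$ and to $\mathbf a^+_1,\dots,\mathbf a^+_b$. Let $\ell$ be the sum of the scores of $\mathbf a_\theta^-$ and $\mathbf a_\theta^+$. We obtain $u\in\mathbb R^b$, with $u_\theta=0$, and $v$ such that

$$
\mathbf a^-_\theta+\mathbf a^+_\theta=\eta\sum_{i>\theta}u_i\mathbf a_i^-+\eta\sum_{i<\theta}u_i\mathbf a_i^++v,\qquad\eta^2\|u\|^2\le\ell,\quad\|v\|^2\le2\lambda\ell .
$$

The quantities $u,v,\ell$ are functions of $Y^{j-1}$, $(\theta_1,\dots,\theta_j)$ and $(Z_{j,i})_{i\in[b]}$. Regard $x$ and $x^{(j)}$ as affine functions of $s\in\mathbb R^b$. Then (A.5) gives

$$
\Phi x(s)=\Phi x^{(j)}(s+u)+v.\tag{A.7}
$$

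**Step 3: a change of variables.** Condition on all variables of the prior except $s$. This fixes $G_j$. Let $\varphi$ be the standard normal density on $\mathbb R^{jm}$. The conditional densities of $Y^j$ in the two experiments are

$$
f(y)=\int\varphi\big(y-\Phi(y)x(s)\big)\rho(s)\,ds,\qquad \tilde f(y)=\int\varphi\big(y-\Phi(y)x^{(j)}(s)\big)\rho(s)\,ds .
$$

For fixed $y$, the vectors $u$ and $v$ do not depend on $s$. Substituting $s+u$ for $s$ and using (A.7),

$$
\tilde f(y)=\int\varphi\big(y-\Phi(y)x(s)+v\big)\rho(s+u)\,ds .
$$

In $\int(f-\tilde f)_+\,dy$, move the positive part inside the integral over $s$, and then remove the conditioning. This yields

$$
\delta_j\le\mathbb E\Big(1-\frac{\rho(s+u)}{\rho(s)}\frac{\varphi(\xi+v)}{\varphi(\xi)}\Big)_+ ,\tag{A.8}
$$

where the expectation refers to the run on $x$, and $\xi$ is its noise vector.

Define $F=(1-\rho(s+u)/\rho(s))_+$ if $\ell\le1$, and $F=1$ otherwise. For $t,t'\ge0$ we have $(1-tt')_+\le(1-t)_++(1-t')_+$. If $\ell\le1$, then

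$$
\Big(1-\frac{\varphi(\xi+v)}{\varphi(\xi)}\Big)_+\le\|v\|\|\xi\|+\frac{\|v\|^2}2\le\sqrt{2\lambda}\,\|\xi\|+\lambda .
$$

This bound is pointwise, so the dependence between $v$ and $\xi$ is harmless. Since $\mathbb E\|\xi\|\le\sqrt{rm}$, its expectation is at most $1/(12r)$.

The variable $F$ is a function of $(G_{j-1},Y^{j-1})$ with values in $[0,1]$. Therefore (A.8) gives

$$
\delta_j\le\mathbb E_{P_{j-1}}F+\frac1{12r}\le\delta_{j-1}+\mathbb E_{Q_{j-1}}F+\frac1{12r}.\tag{A.9}
$$

**Step 4: the erased experiment.** Under $Q_{j-1}$, the observations $Y^{j-1}$ depend only on $\omega_1,\dots,\omega_{j-1}$ and the noise. By (A.4), $s$ is then independent of $(u,\ell)$. Lemma 9 gives

$$
\mathbb E_{Q_{j-1}}F\le\frac\pi\eta\,\mathbb E_{Q_{j-1}}\sqrt{\min(1,\ell)} .
$$

Again by (A.4), under $Q_{j-1}$ the index $\theta$ is uniform and independent of the whole collection $(\mathbf a_i^\pm)_{i\in[b]}$. By Lemma 8 and (A.6),

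$$
\mathbb E_{Q_{j-1}}\min(1,\ell)\le\frac{4m\Lambda'}b,\qquad\Lambda'=\log\big(1+3200\,r^3m\mu^2k^2\big).
$$

Summing (A.9) over $j$ and using Jensen's inequality,

$$
\frac14\le\delta_r\le\frac{4\pi r}\varepsilon\sqrt{\frac{m\Lambda'}b}+\frac1{12}.
$$

Hence $m\Lambda'\ge\varepsilon^2b/(24\pi r)^2$. Finally, $b\ge k^{1/r}/4$, and $\Lambda'\le C\Lambda$ because $r,m\le k$. $\square$

### A.5 Proof of Theorem 5

Let $m=m_{\rm act}$. We bound $m$ below by a constant times each term.

**First term.** Let $\mathbb P_0$ and $\mathbb P_B$ correspond to $A=0$ and $A=\mu\mathbf 1_B$. By the chain rule and (A.1), the average of ${\rm KL}(\mathbb P_0,\mathbb P_B)$ over $\mathcal B_0$ is at most $2m\gamma$. By Pinsker's inequality, the average success probability is at most $1/p_0+\sqrt{m\gamma}$. Hence $m\gamma\ge1/4$.

**Second term.** Two constant blocks that differ by a shift of one column are at squared distance $2\mu^2\underline k$. Their KL divergence is at most $m\mu^2\underline k$, and Pinsker's inequality forces this to be at least $1/2$.

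**Third term.** We may assume $m\le\log k$, so that $m\le\Lambda$. A procedure with $m$ measurements needs at most $m$ rounds. Theorem 4 with $r=m$ gives $k^{1/m}\le Cm^3\Lambda/\varepsilon^2\le C\Lambda^4/\varepsilon^2$. Taking logarithms gives the claim.

**Fourth term.** In the setting of (A.2), let $I_t$ be the information after $t$ measurements and $\Pi_t$ the posterior. With $U$ the uniform law on $\mathcal B_0$, we have $I_t=\mathbb E\,{\rm KL}(\Pi_t,U)$. For the standard Cauchy law,

$$
{\rm KL}(\mathcal N(\nu,1),{\rm Cauchy})=\log\frac{\pi}{\sqrt{2\pi e}}+\mathbb E\log\big(1+(\nu+\xi)^2\big)\le\log(2+\nu^2).
$$

Given the past, the next measurement thus carries information at most $\mathbb E_{B\sim\Pi_t}\log(2+\nu_B^2)$. By the Donsker–Varadhan inequality and (A.1), this is at most

$$
{\rm KL}(\Pi_t,U)+\log\mathbb E_{B\sim U}(2+\nu_B^2)\le{\rm KL}(\Pi_t,U)+\log(2+4\gamma).
$$

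So $I_{t+1}\le2I_t+\log(2+4\gamma)$, and $I_m\le2^m\log(2+4\gamma)$. The claim follows from (A.2) and $m\ge1$. $\square$

### A.6 Proof of Theorem 6

**Algorithm 1.** Each pass keeps at most $\lceil H/q\rceil\le2H/3$ cells. Hence $\Gamma\ge1$ grows geometrically, and $\sum\Gamma^{-1/4}\le C$ over the passes. For a tiling with a cell containing $B^*$, (3.3) and $q\le2\Gamma^{1/4}$ show that a pass loses this cell with probability at most $8\Gamma^{-1/4}/C_0$. The cell is therefore returned with probability at least $11/12$.

The number of measurements is at most $C(1+1/\gamma)$ plus twice the number of passes. After 28 passes, $\Gamma\ge2^{16}(1+\gamma)$. Every later pass, except possibly the last, keeps at most $2H/q$ cells. It therefore replaces $\Gamma$ by at least $\Gamma^{5/4}/4\ge\Gamma^{9/8}$. Since $\Gamma\le(1+\gamma)p$, there are at most $C\log(2+\log p/\log(2+\gamma))$ passes, whatever is observed.

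**Algorithm 2.** Suppose one of the four cells contains $B^*$, and let $e$ be the last active column. Then $W$ contains the active rows and $|W|\le8k_1$. By (3.1), each of the at most 16 tests errs with probability at most $C/C_0$.

Exactly one active column has an index divisible by $k_2$. So step 1 establishes the invariant that $a$ is active and $e<a+L$.

Consider a pass of step 2, and let $e\in S_l$. All sets before $S_l$ are fully active. If the reading has error below $1/4$, then (3.2) gives $Y<3\cdot4^l$. If $l\ge2$, it also gives $Y>4^{l-1}-\frac14\ge3\cdot4^{l-2}$. Thus $\hat l\in\{l-1,l\}$, and the invariant is preserved. Since $w\ge L/J$ and $J\le2^J$, (3.1) gives

$$
\operatorname{Var}Y\le\frac{8\cdot32^J}{T\kappa L}\le\frac{8\cdot32^8}{C_0}L^{-1/4}.
$$

The new value of $L$ is at most $\max(2,4L/J)\le L/2$, so $\sum L^{-1/4}\le C$. By Chebyshev's inequality, the algorithm fails with probability at most $1/12$. It uses at most $C(1+1/\kappa)$ measurements plus one per pass.

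Every pass except the last divides $L$ by at least $J/4\ge\max(2,\,c\log(1+\mu^2),\,c\log L)$. The first two entries show that there are at most $C(1+\log k/\log\log(16+\mu^2))$ passes. The first and third show that there are at most $C(1+\log k/\log\log(16+k))$. Indeed, each pass gains a factor $\max(2,c\sqrt{\log k})$ while $\log L\ge\sqrt{\log k}$, and at most $C\sqrt{\log k}$ passes follow. The smaller of the two bounds is at most $C(1+\log k/\log\Lambda)$.

The rows are treated in the same way. Adding the costs and the three failure probabilities proves the theorem. $\square$

### A.7 Proof of Theorem 7

We may assume $r\le k$, since $m_r\le m_k$ for larger $r$. All ladders use $W=[n_1]$, $h=T=1$ and $J=\lfloor\log_4(\mu/N^2)\rfloor\ge\max(2,c\Lambda)$. By (3.1), their standard deviation is at most $N^{-3/2}$.

The procedure below takes at most $3+2r(2k^{1/r}/J+2)\le N^2$ measurements. Since $N\ge4$, all noise variables satisfy $|\xi_t|<N$ with probability at least $1-2N^2e^{-N^2/2}\ge3/4$. On this event every ladder reading has error below $1/2$.

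We describe the search for the last active column $e$; the rows are handled in parallel. Put $w_j=\lceil k_2^{1-j/r}\rceil$. Round $j$ will find an active column $a_j$ with $e<a_j+w_j$, so that $a_r=e$.

**Round 1.** The sensing matrices with entries $N^{-1/2}$ and $jN^{-3/2}$ estimate $\sum A_{ij}$ and $\sum jA_{ij}$ to within $N^{3/2}$ and $N^{5/2}$. Their ratio estimates the column centroid to within $2N^{5/2}/(N^4-N^{3/2})<1/2$. Rounding it gives an active column $a$.

In the same round, divide the columns into consecutive segments of length $Jw_1$, and let $g=\lceil2k_2/(Jw_1)\rceil+1$. Take one ladder for each residue $t$ modulo $g$. Its set $S_l$ contains the $l$th multiple of $w_1$ from each segment whose index is congruent to $t$.

All active columns are at distance less than $k_2$ from $a$, and this range meets at most $g$ consecutive segments. Each ladder therefore sees activation from at most one segment, which $a$ identifies. Since $w_1\le k_2$, some multiple of $w_1$ is active, and the ladders reveal the last one. This is $a_1$.

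**Round $j\ge2$.** Distribute the columns $a_{j-1}+iw_j$, for $0\le i<w_{j-1}/w_j\le2k^{1/r}$, in order among at most $\lceil2k^{1/r}/J\rceil$ ladders. Let $a_j$ be the last active one. Then $e<a_j+w_j$. $\square$

## B Collection of auxiliary results

Both lemmas are standard, and we include their short proofs.

**Lemma 8.** *Let $\mathbf a_1,\dots,\mathbf a_b$ span a space of dimension at most $m$, and let $\lambda>0$. Put $S_i=\lambda I+\sum_{l<i}\mathbf a_l\mathbf a_l^\top$, and call $\ell_i=\mathbf a_i^\top S_i^{-1}\mathbf a_i$ the score of $\mathbf a_i$. Then $\mathbf a_i=\sum_{l<i}u_l\mathbf a_l+v$, where $u$ and $v$ are continuous functions of the vectors and $\|u\|^2+\|v\|^2/\lambda=\ell_i$. Moreover,*

$$
\sum_{i\le b}\min(1,\ell_i)\le2m\log\Big(1+\frac{\sum_i\|\mathbf a_i\|^2}{m\lambda}\Big).
$$

*Proof.* For the first claim, take $u_l=\mathbf a_l^\top S_i^{-1}\mathbf a_i$ and $v=\lambda S_i^{-1}\mathbf a_i$. Next, $\det S_{i+1}=(1+\ell_i)\det S_i$, so $\sum_i\log(1+\ell_i)=\log\det(I+\lambda^{-1}\sum_i\mathbf a_i\mathbf a_i^\top)$. At most $m$ eigenvalues of this matrix differ from one. Concavity of the logarithm and $\min(1,x)\le2\log(1+x)$ give the second claim. $\square$

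**Lemma 9.** *Let $s\sim\rho$ and let $\xi$ be a standard normal vector. For fixed $u$ and $v$,*

$$
\mathbb E\Big(1-\frac{\rho(s+u)}{\rho(s)}\Big)_+={\rm TV}(s,s+u)\le\pi\|u\|,\qquad{\rm TV}(\xi,\xi+v)\le\frac{\|v\|}2 .
$$

*Proof.* The density $\rho$ is continuously differentiable on the whole space. Hence

$$
\int|\rho(s+u)-\rho(s)|\,ds\le\int|\langle u,\nabla\rho(s)\rangle|\,ds=2\pi\,\mathbb E\Big|\sum_iu_i\cot(\pi s_i)\Big|\le2\pi\|u\|,
$$

because the variables $\cot(\pi s_i)$ are independent with mean zero and variance one. The second bound is Pinsker's inequality. $\square$
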